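# SHARP LOWER BOUNDS FOR RESOLVENT ITERATIONS WITH SUMMABLE ANCHOR WEIGHTS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error-free iteration $x_0=x$, $x_{n+1}=\alpha_nx+\beta_nx_n+\gamma_nJ_{\lambda_n}x_n$ of Iemoto and Takahashi for maximal monotone operators whose only zero is $0$, in a separable infinite dimensional Hilbert space. The steps obey an arbitrary prescribed growth bound, and the total anchor weight $1-\prod(1-\alpha_n)$ is at most $a<1$. Otherwise the controls may be tuned to the operator and to $x$. We determine exactly how near to $0$ the iteration can be brought, in the worst case over operators, from a ball with center $z$ and radius $R<\|z\|$. This distance is positive if and only if $a<\|z\|/(\|z\|+R)$. We also construct one smooth convex function for which the distance is positive for every $a<1$ and every $x\neq0$. For $a\le1/2$ the bound is uniform on weakly compact sets not containing $0$, and no operator allows a larger constant than $1/2$.

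2020 *Mathematics Subject Classification*: Primary 47H05, Secondary 47J25.
*Key words and phrases*: Anchor weight, Lower bound, Proximal point algorithm, Resolvent, Strong convergence.

## 1. Introduction

Let $H$ be a real Hilbert space, let $A\subset H\times H$ be a maximal monotone operator with a zero, and put $J_\lambda=(I+\lambda A)^{-1}$. By Rockafellar [15], the iterates $x_{n+1}=J_{\lambda_n}x_n$ converge weakly to a zero when the steps stay away from $0$. Kamimura and Takahashi [13] combined this method with the iterations of Halpern [10] and Mann [14]. Iemoto and Takahashi [12] merged the two resulting schemes into

$$x_0=x,\qquad x_{n+1}=\alpha_nx+\beta_nx_n+\gamma_nJ_{\lambda_n}x_n, \tag{1}$$

where $\alpha_n,\beta_n,\gamma_n\ge0$, $\alpha_n+\beta_n+\gamma_n=1$ and $\lambda_n>0$. The point $x$ is both the initial point and the *anchor*. By [12, Theorem 3.1], the sequence converges strongly to a zero if

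$$\sum\alpha_n=\infty,\quad \alpha_n\to0,\quad\beta_n\to0,\quad\lambda_n\to\infty, \tag{2}$$

and weakly to a zero if

$$\sum\alpha_n<\infty,\quad\limsup\beta_n<1,\quad\liminf\lambda_n>0. \tag{3}$$

Later strong convergence theorems, such as those of Wang and Cui [16] and Aoyama and Toyoda [1], relax the condition on the steps but retain $\sum\alpha_n=\infty$.

Without the anchor, strong convergence can fail. Genel and Lindenstrauss [8] showed this for firmly nonexpansive mappings, Baillon [2] for gradient flows, Güler [9] for the proximal point algorithm and Hundal [11] for alternating projections. See also [3, 5] and the recent examples of Bauschke and Tung [6, 7]. These works treat unanchored iterations from particular initial points. They do not say what summable weights can achieve when they are tuned to the problem. A component of the anchor may point against the part of $x_n$ that converges only weakly, and a finite sum of weights can then nearly cancel that part.

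In this paper, we determine the extent of this cancellation. Let $H$ be separable and infinite dimensional, let $A^{-1}0=\{0\}$, and prescribe any growth bound for the steps. For $a<1$, let $D(K,a)$ be the infimum of $\|x_n\|$ over all $x\in K$, all $n$ and all controls which obey this bound and satisfy $1-\prod_{k<n}(1-\alpha_k)\le a$. For a closed ball $B$ with center $z$ and radius $R<\|z\|$, we prove

$$\sup_A D(B,a)=\min_{y\in B}\big[(1-a)\|y\|-a\operatorname{dist}(y,\mathbb Rz)\big]_+ .$$

The critical weight is therefore $\|z\|/(\|z\|+R)$. It equals $1$ for a point, in agreement with (2), and tends to $1/2$ as $R\to\|z\|$.

We then give one smooth convex function for which $D(\{x\},a)>0$ for all $x\ne0$ and $a<1$, and $D(K,1/2)>0$ for all weakly compact $K\not\ni0$. No operator allows a larger constant than $1/2$, or a lower bound of the form $D(\{x\},a)\ge c(x)\phi(a)>0$ for all $x\neq0$ and $a<1$. Finally, we apply these results to convex minimization.

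Carrying a vector through successive coordinate planes by many small rotations is an idea of [2, 8, 11]. The ingredients added here are the cancellation argument of Lemma 3.1 and the long chains of transfers that limit its effect.

## 2. Preliminaries

Throughout, $H$ is a separable infinite dimensional real Hilbert space. We write $t_\pm=\max\{\pm t,0\}$, denote weak convergence by $\rightharpoonup$, and denote closed balls by $B(z,R)$. Let $\mathcal M$ be the class of maximal monotone operators with $A^{-1}0=\{0\}$. Let $\mathcal F$ be the class of convex $C^\infty$ functions on $H$ with $1$-Lipschitz gradient and with $f(0)=0<f(y)$ for $y\neq0$. If $f\in\mathcal F$, then $\nabla f\in\mathcal M$ and $\|\nabla f\|^2\le2f$.

We use the following standard facts; see [4]. Let $A\in\mathcal M$. Every resolvent is nonexpansive and has $0$ as its only fixed point, and $T=J_1$ satisfies

$$\|Tu-Tv\|^2+\|(u-Tu)-(v-Tv)\|^2\le\|u-v\|^2. \tag{4}$$

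Consequently $\|T^Nu-T^{N+1}u\|\le\|u\|/\sqrt{N+1}$. By the demiclosedness principle,

$$\{u_N\}\text{ bounded and }u_N-Tu_N\to0\quad\Longrightarrow\quad u_N\rightharpoonup0. \tag{5}$$

Fix a nondecreasing function $\Lambda:[0,\infty)\to[1,\infty)$. A *string* is a finite, possibly empty, sequence of controls $\omega=(\alpha_k,\beta_k,\gamma_k,\lambda_k)_{0\le k<n}$. Put

$$s_k=\sum_{i<k}\gamma_i\min\{\lambda_i,1\},\qquad \Pi(k,l)=\prod_{k\le i<l}(1-\alpha_i).$$

The string is *$\Lambda$-admissible* if $\lambda_k\le\Lambda(s_k)$ for all $k<n$. Appending controls with $\lambda=1$ preserves admissibility. The *total anchor weight* of $\omega$ is $a(\omega)=1-\Pi(0,n)$.

Let $F_\omega x$ be the point $x_n$ given by (1). By induction, $F_\omega$ is nonexpansive and $F_\omega0=0$. For $0\le a<1$, define

$$D_{A,\Lambda}(x,a)=\inf\{\|F_\omega x\|:\omega\text{ is }\Lambda\text{-admissible},\ a(\omega)\le a\}.$$

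This function is $1$-Lipschitz in $x$ and nonincreasing in $a$. For a nonempty set $K$, put $D_{A,\Lambda}(K,a)=\inf_{x\in K}D_{A,\Lambda}(x,a)$.

The *continuation* of $\omega$ is obtained by appending $(0,0,1,1)$ infinitely often. It has the same total anchor weight, satisfies $s_n\to\infty$, and gives

$$\|F_\omega x\|\ge\|x_n\|\quad\text{for all large }n. \tag{6}$$

## 3. Main Theorems

We begin with the cancellation which is available for every operator.

**Lemma 3.1.** *Let $A\in\mathcal M$, $z\in H$ and $a,q\in[0,1)$. Let $\omega$ be $\Lambda$-admissible with $a(\omega)<1$, and put $a'=1-(1-a(\omega))(1-a)$. Then there is a sequence $\xi_N\rightharpoonup0$ such that the points $u_N=z-q\xi_N$ satisfy $\|\xi_N\|\le\|F_\omega u_N\|$ and*

$$D_{A,\Lambda}(u_N,a')\le(1-a-aq)_+\|\xi_N\|+o(1)\qquad(N\to\infty).$$

*Proof.* Decreasing $a$ if necessary, we may assume $1-a-aq\ge0$. Let $T=J_1$, let $u_N$ be the fixed point of the strict contraction $u\mapsto z-qT^NF_\omega u$, and put $\xi_N=T^NF_\omega u_N$. Then

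$$\|\xi_N\|\le\|F_\omega u_N\|\le\|u_N\|\le C:=\|z\|/(1-q).$$

Hence $\xi_N-T\xi_N\to0$, and $\xi_N\rightharpoonup0$ by (5). For $t\in[0,1]$, the point $p=T(t\xi_N)$ satisfies $\|p\|\le t\|\xi_N\|$ and $\|p-\xi_N\|\le(1-t)\|\xi_N\|+o(1)$. Therefore

$$\|T(t\xi_N)-t\xi_N\|^2=t\|p-\xi_N\|^2+(1-t)\|p\|^2-t(1-t)\|\xi_N\|^2\to0. \tag{7}$$

Fix $\eta>0$. There is $C_\eta>0$ such that

$$\langle z,Tv\rangle\le\eta+C_\eta\|v-Tv\|^2\qquad(\|v\|\le C). \tag{8}$$

Otherwise a bounded sequence would satisfy $v_k-Tv_k\to0$ and $\langle z,Tv_k\rangle>\eta$, contrary to (5). Fix $L$ so large that $\alpha=1-(1-a)^{1/L}$ satisfies $\alpha\|z\|^2\le\eta$ and $2\alpha C_\eta\le1-\alpha$.

Append to $\omega$ first $N$ copies of $(0,0,1,1)$ and then $L$ copies of $(\alpha,0,1-\alpha,1)$. The new string is admissible and has weight $a'$. For the initial point $u_N$, its last $L+1$ iterates are

$$v_0=\xi_N,\qquad v_{k+1}=\alpha u_N+(1-\alpha)Tv_k,$$

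and $\|v_k\|\le C$. Put $t_k=(1+q)(1-\alpha)^k-q$ and $d_k=v_k-t_k\xi_N$. Then $t_k\in[0,1]$ for $k\le L$, $t_L=1-a-aq$, $d_0=0$ and

$$d_{k+1}=\alpha z+(1-\alpha)(Tv_k-t_k\xi_N).$$

From (4), (7), (8) and $\langle z,\xi_N\rangle\to0$, we obtain

$$\begin{aligned}\|d_{k+1}\|^2&\le\alpha\eta+2\alpha(1-\alpha)\big(\eta+C_\eta\|v_k-Tv_k\|^2\big)\\&\quad+(1-\alpha)^2\big(\|d_k\|^2-\|v_k-Tv_k\|^2\big)+o(1)\\&\le(1-\alpha)\|d_k\|^2+3\alpha\eta+o(1).\end{aligned}$$

Since $L$ is fixed, $\limsup_N\|d_L\|^2\le3\eta$. Now $D_{A,\Lambda}(u_N,a')\le t_L\|\xi_N\|+\|d_L\|$, and $u_N$ does not depend on $\eta$. The assertion follows. ∎

We next construct the functions for the lower bounds. Fix an orthonormal basis $\{e_k\}_{k\ge1}$, write $y(k)=\langle y,e_k\rangle$, and fix $0<\varepsilon\le1/5$. Starting from $\varepsilon_1=\varepsilon$, $p_1=2$ and $r_0=\infty$, define for $\nu\ge1$

$$p_{\nu+1}=p_\nu+\lceil\varepsilon_\nu^{-4}\rceil,\qquad r_\nu=\frac{\varepsilon_\nu^2}{16p_{\nu+1}},\qquad\varepsilon_{\nu+1}=r_\nu^3. \tag{9}$$

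Then $r_\nu$ decreases to $0$ and $\varepsilon_{\nu+1}\le\varepsilon_\nu/2$. Choose $h_\nu\in(0,r_\nu]$ so that $\pi/(2h_\nu)$ is an integer, and put

$$I_\nu=\{p_\nu,\dots,p_{\nu+1}-1\},\qquad\tau_\nu(y)=\Big(\sum_{k\ge p_\nu}y(k)^2\Big)^{1/2}.$$

A *transfer* is a triple $(\sigma,k,l)$ with $\sigma=\pm1$ and $k<l$. We call $k$ its *source* and $l$ its *target*. *Stage $\nu$* consists of the following transfers:

(a) first $(-1,k,k+1)$ for $k=p_{\nu+1}-2,\dots,p_\nu$, in decreasing order of $k$;

(b) then $(\sigma,k,p_\nu)$ for $1\le k<p_\nu$ and $\sigma=\pm1$, in any fixed order.

Informally, (b) rotates the earlier coordinates into $e_{p_\nu}$, where an anchor with $x(p_\nu)<0$ could cancel them. Since $x$ is also the initial point, (a) turns a negative coordinate $x(k)$ into a positive coordinate in position $k+1$. This must be cancelled in turn, and so on along the block $I_\nu$.

Take a convex $C^\infty$ function $\psi$ on $\mathbb R$ with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[2,\infty)$. Put $\psi_\nu(t)=r_\nu\psi(t/r_\nu)$. To each transfer $(\sigma,k,l)$ of stage $\nu$ we attach the *gates*

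$$g(y)=\psi_\nu\big(\psi_\nu(\sigma y(k))\sin\theta-y(l)\cos\theta\big),\qquad\theta=0,h_\nu,2h_\nu,\dots,\pi/2.$$

Each gate is convex and nonnegative, vanishes at $0$, and has bounded derivatives of every positive order. Since $\psi_\nu(t)\ge t-2r_\nu$,

$$g(y)\ge\sigma y(k)\sin\theta-y(l)\cos\theta-4r_\nu. \tag{10}$$

Moreover,

$$\nabla g(y)=\mu\big(\psi_\nu'(\sigma y(k))\,\sigma\sin\theta\,e_k-\cos\theta\,e_l\big), \tag{11}$$

where $\mu=\psi'_\nu\big(\psi_\nu(\sigma y(k))\sin\theta-y(l)\cos\theta\big)\in[0,1]$. In particular $\|\nabla g\|\le1$.

Enumerate the gates as $g_1,g_2,\dots$ by stage, then by transfer, then by increasing angle. Put $S_0=1$. Choose positive numbers $c_1,S_1,c_2,S_2,\dots$ in this order so that, with $\nu$ denoting the stage of $g_i$,

$$c_i\sup_H\|g_i^{(d)}\|\le2^{-i}\qquad(1\le d\le i+1), \tag{12}$$

$$S_i=S_{i-1}+2+(\varepsilon_\nu^3r_\nu c_i)^{-1}, \tag{13}$$

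$$c_{i+1}\le c_i/2,\qquad2c_{i+1}S_i\Lambda(S_i)\le2^{-i}\varepsilon_\nu^2. \tag{14}$$

Finally, define

$$f=\sum_{i=1}^\infty c_ig_i. \tag{15}$$

In Lemmas 3.2–3.5, the operator is $A=\nabla f$.

**Lemma 3.2.** *The function $f$ belongs to $\mathcal F$. Each subspace $V_\kappa=\{y:y(k)=0\text{ for }k<\kappa\}$ is invariant under all resolvents.*

*Proof.* By (12), $f$ is convex and $C^\infty$ with $\|f''\|\le1$, and $f\ge f(0)=0$. If $y(k)\ne0$, then (10) with $\theta=\pi/2$ shows that some gate of every sufficiently late stage is positive at $y$. Thus $f\in\mathcal F$.

Let $y\in V_\kappa$. In (11), the coefficient of $e_k$ vanishes if $k<\kappa$, and $\mu=0$ if $l<\kappa$. Hence $\nabla f(V_\kappa)\subset V_\kappa$. For $u\in V_\kappa$, minimize $f+\|\cdot-u\|^2/(2\lambda)$ over $V_\kappa$. Its gradient at the minimizer lies in $V_\kappa\cap V_\kappa^\perp$, so the minimizer is $J_\lambda u$. ∎

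For $j\ge1$ and $M\ge1$, we consider infinite sequences (1) such that

$$\lambda_n\le M\Lambda(s_n),\quad s_n\to\infty,\quad\max\{\|x\|,M\}\le\varepsilon_j^{-1},\quad\prod_{n=0}^\infty(1-\alpha_n)\ge\varepsilon_j. \tag{16}$$

These conditions remain true when $j$ is increased.

**Lemma 3.3.** *Assume (16). For each gate $g_i$ of a stage $\nu\ge j$, there is $n$ with $S_{i-1}\le s_n<S_i$ and $g_i(x_n)\le r_\nu$.*

*Proof.* Put $y_n=J_{\lambda_n}x_n$. Since $f\in\mathcal F$,

$$f(x_n)\le f(y_n)+\|\nabla f(y_n)\|\|x_n-y_n\|+\tfrac12\|x_n-y_n\|^2\le2f(y_n)+\|x_n-y_n\|^2.$$

Convexity gives $\langle\nabla f(y_n),y_n\rangle\ge f(y_n)$, so

$$\|x_n\|^2-\|y_n\|^2=2\lambda_n\langle\nabla f(y_n),y_n\rangle+\|x_n-y_n\|^2\ge\min\{\lambda_n,1\}f(x_n).$$

Thus $\|x_{n+1}\|^2\le\alpha_n\|x\|^2+\|x_n\|^2-(s_{n+1}-s_n)f(x_n)$. Since $1+\sum\alpha_n\le\prod(1-\alpha_n)^{-1}$, summation yields

$$\sum_n(s_{n+1}-s_n)\,c_ig_i(x_n)\le\Big(1+\sum_n\alpha_n\Big)\|x\|^2\le\varepsilon_\nu^{-3}.$$

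Each increment $s_{n+1}-s_n$ is at most $1$. Hence those with $S_{i-1}\le s_n<S_i$ add up to at least $S_i-S_{i-1}-1>(\varepsilon_\nu^3r_\nu c_i)^{-1}$. This proves the lemma. ∎

Let $n_i$ be the least such $n$. The numbers $n_i$ are positive and strictly increasing, and their definition does not involve $j$. We write $N_\nu=n_i$ when $g_i$ is the first gate of stage $\nu$.

**Lemma 3.4.** *Let $j\ge1$ and $0<\|x\|\le\varepsilon_j^{-1}$. Suppose that the first nonzero coordinate of $x$ has index $\kappa<p_j$, and put $m=\min\{|x(\kappa)|,r_{j-1}\}$. Let $g_{i_0}$ be the first gate of stage $j$. Then there are $b\in[0,\tau_j(x)]$ and concave functions $G_i\le\|\cdot\|$, $i\ge i_0$, with the following properties, in which $\nu$ denotes the stage of $g_i$.*

(i) *$G_{i_0}(x)=\sqrt{m^2+b^2}$ and $G_i(x)\ge-b-\varepsilon_j$. If $\nu>j$, then also $G_i(x)\ge-\tau_{\nu-1}(x)$.*

(ii) *$G_i(J_\lambda u)\ge G_i(u)-2c_{i+1}\lambda$ for all $u\in V_\kappa$ and $\lambda>0$.*

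(iii) *If $g_i$ is the last gate of its transfer, then $G_{i+1}=G_i$. Otherwise*

$$G_{i+1}(y)\ge G_i(y)-h_\nu\big(g_i(y)+4r_\nu+h_\nu\|y\|\big)\qquad(y\in H).$$

*Proof.* For $\nu\ge j$, let $k_\nu$ minimize $|x(k)|$ over $I_\nu$. By (9),

$$\sum_{\nu\ge j}x(k_\nu)^2\le\varepsilon_j^4\|x\|^2\le\varepsilon_j^2. \tag{17}$$

Let $\chi$ be the sign of $x(\kappa)$, and put

$$E=\bigcup_{\nu\ge j}\{k:p_\nu\le k<k_\nu\},\qquad b=\Big(\sum_{k\in E}x(k)_-^2\Big)^{1/2},$$

$$w_{i_0-1}=\frac{1}{\sqrt{m^2+b^2}}\Big(m\chi e_\kappa-\sum_{k\in E}x(k)_-e_k\Big).$$

We define unit vectors $w_i$ recursively. Let $g_i$ belong to the transfer $(\sigma,k,l)$ and have angle $\theta$. We show below that $w_{i-1}(l)\ge0$. If $\sigma w_{i-1}(k)\le0$, put $w_i=w_{i-1}$. Otherwise write

$$(\sigma w_{i-1}(k),w_{i-1}(l))=\varrho(\cos\varphi,\sin\varphi),\qquad0<\varrho\le1,\quad0\le\varphi<\pi/2,$$

and obtain $w_i$ by replacing $\varphi$ with $\max\{\varphi,\theta\}$.

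This operation moves the source coordinate toward $0$ and does not decrease the target coordinate. So a nonnegative coordinate stays nonnegative. At the end of the transfer we have $\sigma w_i(k)\le0$.

Now let $l\in I_\nu$ be a target, where $\nu\ge j$. If $l=p_{\nu+1}-1$, then $l\notin E$, so its coordinate is initially $0$. Otherwise $(-1,l,l+1)$ precedes every transfer with target $l$. In both cases $w_{i-1}(l)\ge0$ follows by induction.

No index below $p_j$ is a target in a stage $\nu\ge j$. Therefore

$$\chi w_i(\kappa)\ge0,\qquad w_i(k)=0\quad(k<p_j,\ k\ne\kappa). \tag{18}$$

Let $\hat y$ be $y$ with the coordinate $y(\kappa)$ replaced by $\chi\min\{\chi y(\kappa),r_{j-1}\}$, and define

$$G_i(y)=\langle\hat y,w_i\rangle.$$

By (18), $G_i$ is concave and $G_i(y)\le\langle y,w_i\rangle\le\|y\|$.

(i) The gate $g_{i_0}$ has angle $0$. Hence $w_{i_0}=w_{i_0-1}$ and $G_{i_0}(x)=\sqrt{m^2+b^2}$.

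In the sum $G_i(x)=\sum_k\hat x(k)w_i(k)$, the term with $k=\kappa$ is nonnegative. So is every other term with $w_i(k)<0$, because then $x(k)<0$. A positive coordinate with $k\ne\kappa$ can arise only at some $p_\nu$ with $\nu\ge j$, or at the successor of an element of $E$. All these indices lie in $E\cup\{k_\nu:\nu\ge j\}$. The Schwarz inequality and (17) give $G_i(x)\ge-b-\varepsilon_j$.

If $\nu>j$, then part (b) of stage $\nu-1$ has annihilated all coordinates of $w_i$ below $p_{\nu-1}$, and these are never targets again. Hence $G_i(x)\ge-\tau_{\nu-1}(x)$.

(ii) Put $y=J_\lambda u\in V_\kappa$. Let $\zeta=w_i$ if $\chi y(\kappa)\le r_{j-1}$, and let $\zeta=w_i-w_i(\kappa)e_\kappa$ otherwise. Then $\zeta$ is a supergradient of $G_i$ at $y$, and $\|\zeta\|\le1$. We claim that

$$\langle\nabla g_{i'}(y),\zeta\rangle\le0\qquad(1\le i'\le i). \tag{19}$$

Let $g_{i'}$ belong to $(\sigma,k,l)$ and have angle $\theta$.

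Suppose first that $i'\ge i_0$. Since $l\ne\kappa$, by (11) it suffices to show

$$(\sigma w_i(k))_+\sin\theta\le w_i(l)\cos\theta.$$

We know that $w_i(l)\ge0$. If $g_{i'}$ and $g_i$ belong to the same transfer, the inequality holds by construction. Otherwise $\sigma w(k)\le0$ held at the end of the transfer of $g_{i'}$. For $\sigma=-1$ this persists because nonnegative coordinates stay nonnegative. For $\sigma=1$ it persists because the transfer is of type (b), so that $k$ is never a target again.

Suppose next that $i'<i_0$, so that $g_{i'}$ belongs to a stage $\nu'<j$ and $k,l<p_j$. By (18), the left side of (19) is $\zeta(\kappa)\partial_\kappa g_{i'}(y)$. It vanishes unless $\kappa\in\{k,l\}$ and $\chi y(\kappa)\le r_{j-1}\le r_{\nu'}$. In the remaining cases we use (11) and $\chi\zeta(\kappa)\ge0$.

- If $k=\kappa$, then $\chi\partial_\kappa g_{i'}(y)$ is nonpositive for $\sigma=-\chi$. It is zero for $\sigma=\chi$, since $\psi_{\nu'}'(\chi y(\kappa))=0$.
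- If $l=\kappa$, then $y(k)=0$ and $\chi\partial_\kappa g_{i'}(y)=-\chi\cos\theta\,\psi_{\nu'}'(-y(\kappa)\cos\theta)$. This is nonpositive for $\chi=1$ and zero for $\chi=-1$.

This proves (19). Since $u=y+\lambda\nabla f(y)$, we conclude from (14) that

$$G_i(u)\le G_i(y)+\lambda\langle\nabla f(y),\zeta\rangle\le G_i(y)+\lambda\sum_{i'>i}c_{i'}\le G_i(y)+2c_{i+1}\lambda.$$

(iii) A gate of angle $0$ leaves the vector unchanged, which gives the first assertion. Let $g_i$ and $g_{i+1}$ belong to $(\sigma,k,l)$, with angles $\theta$ and $\theta+h_\nu$. We may assume $w_{i+1}\ne w_i$. Then $(\sigma w_i(k),w_i(l))=\varrho(\cos\varphi,\sin\varphi)$ with $0<\varrho\le1$ and $\theta\le\varphi<\theta+h_\nu$, and

$$G_i(y)-G_{i+1}(y)=\varrho\int_\varphi^{\theta+h_\nu}\big(\sigma\hat y(k)\sin t-y(l)\cos t\big)\,dt.$$

If $k=\kappa$, then $\sigma=\chi$ by (18). So $\sigma\hat y(k)\le\sigma y(k)$ in every case. The function $t\mapsto\sigma y(k)\sin t-y(l)\cos t$ is $\|y\|$-Lipschitz. By (10), the integrand is therefore at most $g_i(y)+4r_\nu+h_\nu\|y\|$. ∎

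**Lemma 3.5.** *Let $x,j,m,b$ be as in Lemma 3.4. If (16) holds, $\nu>j$, $n\ge N_\nu$ and $P=\Pi(N_j,N_\nu)$, then*

$$\|x_n\|\ge\Pi(N_\nu,n)\big\{P\sqrt{m^2+b^2}-(1-P)b\big\}-\tau_{\nu-1}(x)-3\varepsilon_j. \tag{20}$$

*Consequently, if $1\le M\le\varepsilon_j^{-1}$ and $0\le a\le1-\varepsilon_j$, then*

$$D_{\nabla f,M\Lambda}(x,a)\ge(1-a)\sqrt{m^2+b^2}-ab-3\varepsilon_j. \tag{21}$$

*Proof.* All iterates lie in $V_\kappa$ and have norm at most $\|x\|$. Put $i(n)=i_0$ for $n<n_{i_0}$, and $i(n)=i$ for $n_{i-1}\le n<n_i$ when $i>i_0$. Let $\rho_n=G_{i(n)}(x_n)$. By concavity and Lemma 3.4,

$$\rho_{n+1}\ge(1-\alpha_n)\rho_n+\alpha_nG_{i(n)}(x)-\delta_n. \tag{22}$$

Here $\delta_n\ge0$ consists of $2c_{i(n)+1}\gamma_n\lambda_n$ and, when $n+1=n_{i(n)}$, of the loss in (iii) at $y=x_{n+1}$.

We estimate the two contributions. Let $g_i$ belong to stage $\nu'\ge j$. By (16) and (14),

$$2c_{i+1}\sum_{n<n_i}\gamma_n\lambda_n\le2c_{i+1}M\Lambda(S_i)S_i\le2^{-i}\varepsilon_j.$$

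By Lemma 3.3, the loss in (iii) at $x_{n_i}$ is at most

$$h_{\nu'}\big(5r_{\nu'}+r_{\nu'}/\varepsilon_{\nu'}\big)\le2h_{\nu'}r_{\nu'}/\varepsilon_{\nu'}.$$

Each transfer of stage $\nu'$ incurs this loss at most $\pi/(2h_{\nu'})$ times, and the stage has fewer than $2p_{\nu'+1}$ transfers. By (9), these losses add up to less than $\varepsilon_{\nu'}/2$ over the stage. Hence $\sum_n\delta_n\le2\varepsilon_j$.

By (i), $G_{i(n)}(x)$ equals $\rho_0=\sqrt{m^2+b^2}$ for $n<N_j$. It is at least $-b-\varepsilon_j$ for $N_j\le n<N_\nu$, and at least $-\tau_{\nu-1}(x)$ for $n\ge N_\nu$. Iterating (22) over these three ranges and using $\|x_n\|\ge\rho_n$, we obtain (20).

Finally, let $\omega$ be $M\Lambda$-admissible with $a(\omega)\le a$. Its continuation satisfies (16), and $P\ge1-a$. Put $n=N_\nu$ in (20), let $\nu\to\infty$ and use (6). This gives (21). ∎

We can now compute the worst case for a ball of initial points.

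**Theorem 3.1.** *Let $B=B(z,R)$ with $0\le R<\|z\|$, and let $0\le a<1$. Then*

$$\sup_{A\in\mathcal M}D_{A,\Lambda}(B,a)=\sup_{f\in\mathcal F}D_{\nabla f,\Lambda}(B,a)=\min_{y\in B}\big[(1-a)\|y\|-a\operatorname{dist}(y,\mathbb Rz)\big]_+.$$

*This number does not depend on $\Lambda$. It is positive if and only if $a<\|z\|/(\|z\|+R)$.*

*Proof.* Denote the minimum by $v$, and choose the basis with $e_1=z/\|z\|$.

For the lower bound, construct (15) with $\varepsilon\le\min\{1/5,\,1-a,\,(\|z\|+R)^{-1}\}$. Every $x\in B$ has $x(1)>0$. So (21) applies with $j=M=1$, $m=x(1)$ and $b\le\tau_1(x)$. The point $me_1+be_2$ belongs to $B$, and hence $D_{\nabla f,\Lambda}(x,a)\ge v-3\varepsilon$. Let $\varepsilon\to0$.

For the upper bound, let $A\in\mathcal M$. If $R=0$, apply Lemma 3.1 with the empty string and $q=0$. If $R>0$, take any $m$ and $b\ge0$ with $(m-\|z\|)^2+b^2<R^2$. Then $m>0$. Apply Lemma 3.1 to the point $me_1$, the empty string and $q=b/\sqrt{m^2+b^2}$. Since $\xi_N\rightharpoonup0$,

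$$\|\xi_N\|^2\le\|u_N\|^2=m^2+q^2\|\xi_N\|^2+o(1).$$

Thus $\limsup\|\xi_N\|\le\sqrt{m^2+b^2}$, and

$$\limsup\|u_N-z\|^2\le(m-\|z\|)^2+b^2<R^2.$$

So $u_N\in B$ for large $N$, and

$$D_{A,\Lambda}(B,a)\le\big[(1-a)\sqrt{m^2+b^2}-ab\big]_+.$$

The infimum of the right side over these pairs $(m,b)$ is $v$.

The last assertion holds because the maximum of $\operatorname{dist}(y,\mathbb Rz)/\|y\|$ over $B$ is $R/\|z\|$. ∎

In Theorem 3.1 the function depends on the ball and on $a$. In the next theorem it depends only on $\Lambda$.

**Theorem 3.2.** *There is $f\in\mathcal F$ such that the following hold for every $M\ge1$.*

(i) *$D_{\nabla f,M\Lambda}(x,a)>0$ for all $x\ne0$ and all $0\le a<1$.*

(ii) *$D_{\nabla f,M\Lambda}(K,1/2)>0$ for every nonempty weakly compact set $K$ with $0\notin K$.*

*Proof.* Take (15) with $\varepsilon=1/5$. In Lemma 3.4 we have $m^2+b^2\le\|x\|^2$. Hence, for $P\ge1/2$,

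$$P\sqrt{m^2+b^2}-(1-P)b\ge\tfrac12\big(\sqrt{m^2+b^2}-b\big)\ge\frac{m^2}{4\|x\|}. \tag{23}$$

(i) Let $x(\kappa)$ be the first nonzero coordinate of $x$. Choose an integer $Q\ge1$ with $2^{-Q}\le1-a$, and put $\Delta_j=(1-a)r_{j-1}^2/(4\|x\|)$ for $j\ge2$. Since $\varepsilon_j=r_{j-1}^3$, there is $j_1\ge2$ such that, for all $j\ge j_1$,

$$\kappa<p_j,\quad r_{j-1}\le|x(\kappa)|,\quad\max\{\|x\|,M,(1-a)^{-1}\}\le\varepsilon_j^{-1},\quad12\varepsilon_j\le\Delta_j.$$

Choose $j_1<j_2<\dots<j_{Q+1}$ with $\tau_{j_{t+1}-1}(x)\le\Delta_{j_t}/4$ for $t\le Q$. These choices do not depend on the controls.

Consider the continuation of any $M\Lambda$-admissible string $\omega$ with $a(\omega)\le a$. The $Q$ numbers $\Pi(N_{j_t},N_{j_{t+1}})$ have product at least $2^{-Q}$. So one of them is at least $1/2$. For this $t$, apply (20) and (23) with $j=j_t$, $\nu=j_{t+1}$ and $m=r_{j-1}$. For all large $n$ we get

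$$\|x_n\|\ge\Delta_{j_t}/2\ge\Delta_{j_Q}/2.$$

By (6), $D_{\nabla f,M\Lambda}(x,a)\ge\Delta_{j_Q}/2>0$.

(ii) Suppose that $u_N\in K$ and $D_{\nabla f,M\Lambda}(u_N,1/2)\to0$. We may assume that $u_N\rightharpoonup u\ne0$ and $\|u_N\|\le C$. Let $u(\kappa)$ be the first nonzero coordinate of $u$, and let $u_N'$ be the orthogonal projection of $u_N$ onto $V_\kappa$. Then $u_N-u_N'\to0$, so $D_{\nabla f,M\Lambda}(u'_N,1/2)\to0$ as well.

Fix $j\ge2$ with $\kappa<p_j$, $\max\{C,M\}\le\varepsilon_j^{-1}$ and $r_{j-1}<\min\{|u(\kappa)|,1/(12C)\}$. For large $N$, (21) and (23) give

$$D_{\nabla f,M\Lambda}(u_N',1/2)\ge\frac{r_{j-1}^2}{4C}-3r_{j-1}^3>0.$$

This is a contradiction. ∎

No other operator allows a rate in part (i) or a larger weight in part (ii).

**Theorem 3.3.** *Let $A\in\mathcal M$.*

(i) *For every function $\phi:[0,1)\to(0,\infty)$, all $x$ in a dense $G_\delta$ subset of $H$ satisfy*

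$$\liminf_{a\uparrow1}\frac{D_{A,\Lambda}(x,a)}{\phi(a)}=0.$$

(ii) *For every $a\in(1/2,1)$, there is a closed ball $B\not\ni0$ with $D_{A,\Lambda}(B,a)=0$.*

*Proof.* (i) For $k\ge3$, let $U_k$ be the set of all $x$ such that $D_{A,\Lambda}(x,a)<\phi(a)/k$ for some $a\in[1-1/k,1)$. This set is open. By Baire's theorem, it suffices to show that it is dense.

Let $z\in H$ and $\eta>0$. Lemma 3.1 with the empty string and $q=0$ gives $D_{A,\Lambda}(z,a)\le(1-a)\|z\|$ for all $a<1$. So some admissible $\omega$ has $a(\omega)<1$ and $\|F_\omega z\|\le\eta$. Apply Lemma 3.1 again with this $\omega$, with $q=1/2$ and with $a=1-1/k$. Then $1-a-aq\le0$, so $D_{A,\Lambda}(u_N,a')\to0$. Since $a'\in[1-1/k,1)$ does not depend on $N$, we have $u_N\in U_k$ for large $N$. Moreover,

$$\|\xi_N\|\le\|F_\omega u_N\|\le\eta+\|\xi_N\|/2,$$

and therefore $\|u_N-z\|=\|\xi_N\|/2\le\eta$.

(ii) Apply Theorem 3.1 with $\|z\|=1$ and $R=(1-a)/a$. ∎

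**Remark 1.** The equality $D_{A,\Lambda}(B,a)=0$ allows the initial point to depend on the required accuracy. By Theorem 3.2 (i), this dependence cannot be avoided in general.

**Remark 2.** The restrictions in the lower bounds are needed. Without a bound on the steps, one step would come arbitrarily near to $0$, since $J_\lambda x\to0$ as $\lambda\to\infty$. If the summable errors of [12] were allowed, the first error could make $x_1=0$. If the anchor could differ from $x_0$, the anchor $-J_1x_0$ with the controls $(1/2,0,1/2,1)$ would also give $x_1=0$.

## 4. Applications

For $f\in\mathcal F$, the scheme (1) becomes the minimization method

$$\begin{cases}x_0=x,\\ y_n=\operatorname*{argmin}_{y\in H}\Big\{f(y)+\dfrac1{2\lambda_n}\|y-x_n\|^2\Big\},\\ x_{n+1}=\alpha_nx+\beta_nx_n+\gamma_ny_n.\end{cases} \tag{24}$$

For a suitable function, the division into strong and weak convergence in [12, Theorem 4.1] is exact at each initial point other than the minimizer.

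**Theorem 4.1.** *Let $\{\mu_n\}$ be any sequence of positive numbers. There is $f\in\mathcal F$ such that the following hold for every $x\ne0$ and every sequence (24) with $\lambda_n=O(\mu_n)$.*

(i) *Under (3), $x_n\rightharpoonup0$ and $\liminf\|x_n\|>0$.*

(ii) *If $\alpha_n\to0$, $\beta_n\to0$ and $\lambda_n\to\infty$, then $\{x_n\}$ converges strongly if and only if $\sum\alpha_n=\infty$.*

*Proof.* Put $\Lambda(s)=\max(\{1\}\cup\{\mu_k:0\le k\le s^2\})$, and take $f$ from Theorem 3.2.

(i) Weak convergence follows from [12, Theorem 3.1]. Let $n_0\ge0$ be the least integer such that $\alpha_n<1$ for all $n\ge n_0$. Then $x_{n_0}=x$ and $a:=1-\prod_{n\ge n_0}(1-\alpha_n)<1$. Put

$$s_k'=\sum_{n_0\le n<n_0+k}\gamma_n\min\{\lambda_n,1\}.$$

By (3), $\liminf s_k'/k>0$, so $n_0+k\le(s_k')^2$ for large $k$. Hence there is $M\ge1$ with $\lambda_{n_0+k}\le M\Lambda(s_k')$ for all $k\ge0$. It follows that $\|x_n\|\ge D_{\nabla f,M\Lambda}(x,a)>0$ for all $n\ge n_0$.

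(ii) This follows from (i) and the strong convergence under (2). ∎

Finally, we find the fraction of the initial distance that can be preserved for an arbitrary bounded closed convex set of initial points.

**Theorem 4.2.** *Let $0\le a<1$, and let $K$ range over the nonempty bounded closed convex subsets of $H$ not containing $0$. Then, for every growth bound $\Lambda$,*

$$\inf_K\ \sup_{f\in\mathcal F}\ \frac{D_{\nabla f,\Lambda}(K,a)}{\operatorname{dist}(0,K)}=\sqrt{(1-2a)_+}.$$

*Proof.* The left side is nonnegative and nonincreasing in $a$, so it suffices to treat $a<1/2$. By the Schwarz inequality, for $m,b\ge0$,

$$(1-a)\sqrt{m^2+b^2}-ab\ge\sqrt{1-2a}\;m, \tag{25}$$

with equality when $b=am/\sqrt{1-2a}$.

Given $K$, put $d=\operatorname{dist}(0,K)$ and choose the basis so that $de_1$ is the point of $K$ nearest to $0$. Then $x(1)\ge d$ on $K$. Construct (15) with $\varepsilon$ small. By (21) with $j=M=1$ and by (25),

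$$D_{\nabla f,\Lambda}(K,a)\ge\sqrt{1-2a}\;d-3\varepsilon.$$

Letting $\varepsilon\to0$ proves one inequality.

Conversely, let $m>1$ and $b=am/\sqrt{1-2a}$. For large $R$, the ball $K=B((R+1)e_1,R)$ contains $me_1+be_2$, and $\operatorname{dist}(0,K)=1$. By Theorem 3.1, the supremum for this $K$ is at most $\sqrt{1-2a}\;m$. Let $m\downarrow1$. ∎
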